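# A short proof of completeness under the cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pruned search tree of a logic program is complete if it still yields every answer that the specification asks for. Drabent gave a sufficient condition for this when the cut occurs only in the last clauses of procedures. It requires a finite pruned tree, a call-success specification respected by the program and the atomic query, and that each specified atom satisfies the postcondition and is adjustably covered. We give a short proof of his theorem under the same hypotheses. We state an invariant of single nodes and observe that the last visited node satisfying it is a success. No induction on the nesting of cuts is needed, and we never have to show that the atoms before a cut succeed.

## 1 Introduction

Suppose that every specified atom can be obtained by some program clause from specified atoms. Then, starting from a specified query, one can go on making resolution steps that stay within the specification. In a finite SLD-tree such a walk ends in a success. The cut spoils this argument, since the next node of the walk may have been pruned.

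Drabent [5, Sect. 4.2] found a stronger form of coverage which restores completeness of finite pruned trees, for call-success correct programs with cuts in last clauses only. This paper gives a simpler proof of that result (Th. 5 below). The idea is that a cut which prunes the next node of the walk is itself executed in a node from which the walk can continue. That node is later in Prolog's search order, so the walk still ends in a success.

**Related work.** The notion of a covered atom comes from Shapiro [8]. Proving completeness by lifting a ground derivation that stays within the specification is Drabent's method [5, 6].

The proof in the appendix of [5] first uses semi-completeness and an analysis of pruning to show that the cut is reached, treating nested cuts recursively. It then compresses the computation before the cut by means of a new predicate and an auxiliary program, and applies the lifting theorem to that program.

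A later paper [7] defines pruning formally and allows cuts in arbitrary clauses. Its proof compares pruned trees with unpruned ones. It assumes idempotent and relevant unifiers, as does [5], and keeps track of the variables that a subderivation can affect.

From [5] we keep the observation that adjustable coverage lets one pass from the node that introduces a cut to a node that executes it. We contribute the invariant and the choice of the last node, which replace the proof that the cut is reached. We also justify the observation by replaying ground steps, which makes the auxiliary program and the assumptions on unifiers unnecessary.

**Preliminaries.** Terminology follows [1]. A query is a finite sequence of atoms. The clause variants in a derivation are standardized apart, and the mgu's are arbitrary. LD-resolution always selects the first atom. The set of ground instances of $E$ is $ground(E)$, and its set of variables is $vars(E)$. For a substitution $\rho$, the set $dom(\rho)$ consists of the variables it binds, and $rng(\rho)$ of the variables in the terms it binds them to.

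A *specification* $S$ is a set of ground atoms. For a query $R$ and a set of atoms $X$, we write $R\subseteq X$ if all atoms of $R$, cuts excepted, are in $X$. A clause *covers* a ground atom $a$ (w.r.t. $S$) if it has a ground instance $a\gets V$ with $V\subseteq S$. A possibly pruned SLD-tree with root $Q$ is *complete* w.r.t. $S$ if each ground instance $G\subseteq S$ of $Q$ is an instance of the computed answer of a successful branch of the tree.

Section 2 contains the one fact about lifting that we need. Section 3 applies it to pruning, and Sect. 4 discusses the proof.

## 2 Ground steps and lifting

Fix an SLD-tree with root $Q$ and a ground instance $G$ of $Q$. For a node $N$, let $\theta_N$ be the composition of the mgu's on the path from the root to $N$.

**Definition 1.** A ground query $R$ is a *witness* at $N$ if $Q\theta_N\sigma=G$ and $N\sigma=R$ for some substitution $\sigma$. A node is *promising* if it has a witness $R\subseteq S$.

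A *ground step* $R\to_C R'$ replaces an atom $a$ of a ground query $R$ by $V$, where $a\gets V$ is a ground instance of the clause $C$.

The query $G$ is a witness at the root. If an empty node has a witness, then $G$ is an instance of the answer computed there. So to prove completeness we fix $G\subseteq S$ and look for an empty promising node.

The next lemma is the one-step case of the usual lifting lemma [1, 4].

**Lemma 2.** *Let $R$ be a witness at $N$, and let $R\to_C R'$, for a program clause $C$, replace the atom in the position selected in $N$. Then $N$ has a child obtained with $C$, and $R'$ is a witness at this child.*

*Proof.* Let $N=L,A,L'$ with $A$ selected, and take $\sigma$ as in Df. 1. The standardized-apart variant $H\gets B$ of $C$ shares no variable with $Q\theta_N$ or $N$. So we may redefine $\sigma$ on its variables to make $(H\gets B)\sigma$ the ground clause used in the step. Now $A\sigma=H\sigma$. Hence the child $(L,B,L')\theta$ exists, and its mgu $\theta$ satisfies $\sigma=\theta\delta$ for some $\delta$. Thus $Q\theta_N\theta\delta=G$ and $(L,B,L')\theta\delta=R'$. ∎

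## 3 Completeness of pruned trees

### 3.1 Pruning by clause selection

We begin with the easier theorem of [5, Sect. 4.1], where the walk from the introduction meets no obstacle. The argument is the familiar one, with termination shown as in [2, 3]. The treatment of the cut does not depend on it.

Let $|\cdot|$ range over maps from ground atoms to natural numbers. A program $P$ is *recurrent* if, for some such map, $|a|>|b_j|$ for each ground instance $a\gets b_1,\ldots,b_k$ of a clause of $P$ and each $j$. It is *acceptable* if there are such a map and a set $S'$ containing the least Herbrand model of $P$ for which the inequality holds whenever $b_1,\ldots,b_{j-1}\in S'$.

**Theorem 3 (Drabent [5]).** *Let $\Pi_1,\ldots,\Pi_n\subseteq P$ and $S=S_1\cup\cdots\cup S_n$, where each atom of $S_i$ is covered w.r.t. $S$ by a clause of $\Pi_i$. Let $T$ be built like an SLD-tree, except that each nonempty node, with selected atom $A$, is expanded using the clauses of one $\Pi_i$ such that $ground(A)\cap S\subseteq S_i$. Then $T$ is complete w.r.t. $S$ in each of the following cases:*

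*(a) $T$ is finite;*

*(b) $P$ is recurrent;*

*(c) $P$ is acceptable and the first atom is always selected.*

*Proof.* Start at the root with a witness $G\subseteq S$. At a nonempty node with a witness $R\subseteq S$, the atom of $R$ in the selected position belongs to $ground(A)\cap S\subseteq S_i$. So $R\to_C R'\subseteq S$ for some $C\in\Pi_i$, and by Lemma 2, $R'$ is a witness at a child in $T$. Repeating this leads to an empty promising node, unless it goes on forever. In case (a) it cannot.

In cases (b) and (c), arrange the replaced atom occurrences in a forest, where the parent of an atom is the atom whose replacement introduced it. The forest has finitely many roots and is finitely branching. Levels decrease from parent to child. This is immediate in (b). In (c), when $b_j$ is replaced, $b_1,\ldots,b_{j-1}$ have been erased by ground steps, so they belong to the least Herbrand model and hence to $S'$. By König's lemma there are only finitely many steps. ∎

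Case (a) with $n=1$ and $\Pi_1=P$ gives the semi-completeness theorem of [5].

### 3.2 Pruning by the cut

A program is now a sequence of clauses whose bodies may contain the cut. We treat $!$ as an atom, resolved by a built-in clause with an empty body. In the unpruned LD-tree $T_0$, a node has one child for each applicable clause, in program order.

We identify an occurrence of $!$ with its copies in the nodes below. The *origin* of this cut is the node to which the clause containing it was applied. A node *executes* the cut if the cut is its first atom.

Prolog visits $T_0$ depth first, from left to right. On visiting a node $M$ that executes a cut, it discards the subtrees branching off to the right of the path from the origin of the cut to $M$ [1, 7]. The *pruned LD-tree* $T$ consists of the visited nodes. If $T$ is finite, the search ends, and each child of a visited node is either visited or is the root of a discarded subtree. Hence:

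> $(*)$ If $T$ is finite, $N\in T$, and a child $N'$ of $N$ is not in $T$, then some $M\in T$ executes a cut such that the path from its origin to $M$ contains $N$ and a child of $N$ to the left of $N'$.

A *call-success specification* is a pair $pre,post$ of sets of atoms other than $!$, both closed under substitution. A program is *c-s-correct* w.r.t. it if the following holds in every LD-derivation that starts with an atomic query from $pre$. Each selected atom $A$ other than $!$ is in $pre$, and if $A$ gets completely resolved, with consecutive mgu's $\theta_s,\ldots,\theta_t$, then its computed answer $A\theta_s\cdots\theta_t$ is in $post$.

**Definition 4 ([5]).** A ground atom $a$ is *adjustably covered* by a clause $C$, w.r.t. $S$ and $pre,post$, in two cases. Either $C$ has no cut and covers $a$, or $C$ is $H\gets B_0,!,B_1$ with cut-free queries $B_0,B_1$, and

1. $H\gets B_0$ covers $a$;
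2. $(H\gets B_1)\rho\eta$ covers $a$ whenever $H\rho\in pre$, $a\in ground(H\rho)$, and $B_0\rho\eta$ is ground with $B_0\rho\eta\subseteq post$.

In condition 2, only substitutions satisfying the following side conditions are considered:
$$dom(\rho)\subseteq vars(H),\qquad rng(\rho)\cap vars(C)\subseteq vars(H),$$
$$dom(\rho)\cap rng(\rho)=\emptyset,\qquad dom(\eta)=vars(B_0\rho).$$

**Theorem 5 (Drabent [5]).** *Let $P$ be a program in which cuts occur only in the last clauses of procedures, and let $T$ be its pruned LD-tree for an atomic query $Q$. Assume that*

- *$T$ is finite, $Q\in pre$, and $P$ is c-s-correct w.r.t. $pre,post$;*
- *$S\subseteq post$, and every atom of $S$ is adjustably covered by some clause of $P$.*

*Then $T$ is complete w.r.t. $S$.*

Fix a ground instance $G\in S$ of $Q$. Call a cut *safe* if every node that executes it is promising. The following lemma is proved after the theorem. It concerns the unpruned tree only.

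**Lemma 6.** *Under the hypotheses of Th. 5, each nonempty promising node $N$ of $T_0$ has a promising child $N'$ in $T_0$ such that the cut introduced in the step from $N$ to $N'$, if there is one, is safe.*

*Proof of Th. 5.* Call a node *good* if it is promising and all its cuts are safe. The root is good. Let $N$ be the good node of $T$ that is visited last. It suffices to show that $N$ is empty.

Suppose it is not. The child $N'$ from Lemma 6 is good, so $N'\notin T$. Take $M\in T$ as in $(*)$. It is a proper descendant of $N$, and so it is visited after $N$.

The origin of the cut executed by $M$ is not $N$. Otherwise the clause containing this cut would precede the clause used for $N'$ in the same procedure. So the origin is a proper ancestor of $N$, and the cut already occurs in $N$. It is therefore safe, and $M$ is promising.

Moreover, $M$ is an instance of the suffix of $N$ that begins with this cut, so every cut of $M$ is a cut of $N$. Hence $M$ is good, contrary to the choice of $N$. ∎

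For Lemma 6 we first restate condition 2 of Df. 4 in terms of ground clauses.

**Lemma 7.** *Let $A\in pre$, and let $a\in ground(A)$ be adjustably covered by $C=H\gets B_0,!,B_1$. Suppose that $H\gets B_0$ has a ground instance $a'\gets U$ with $a'\in ground(A)$ and $U\subseteq post$. Then $C$ has a ground instance $a\gets U,!,V$ with $V\subseteq S$.*

*Proof.* Both $a$ (by condition 1) and $a'$ are common instances of $A$ and $H$. Let $D$ be a most general common instance of $A$ and $H$, renamed so that it shares no variable with $C$. Then $D\in pre$ and $a,a'\in ground(D)$. Write $D=H\rho$ with $dom(\rho)=vars(H)$. As $rng(\rho)=vars(D)$, the side conditions on $\rho$ hold.

Since $C$ and $D$ share no variable, a single substitution $\tau$ gives both $(H\gets B_0)\tau=(a'\gets U)$ and $D\tau=a'$. Then $\rho\tau$ and $\tau$ agree on $vars(C)$, because $H\rho\tau=a'=H\tau$ and $\rho$ binds only variables of $H$. So $B_0\rho\tau=U$.

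Let $\eta$ be the restriction of $\tau$ to $vars(B_0\rho)$. The clause $C\rho\eta$ is $H\rho\eta\gets U,!,B_1\rho\eta$, and by condition 2 it has the required ground instance. ∎

*Proof of Lemma 6.* Let $A$ be the first atom of $N$, and let $(a,R)\subseteq S$ be a witness at $N$. If $a$ is $!$ or is covered by a cut-free clause, there is a ground step that stays within $S$ and introduces no cut, and Lemma 2 gives the child.

Otherwise $a$ is adjustably covered by a clause $C=H\gets B_0,!,B_1$, and $A\in pre$ by c-s-correctness. By condition 1, $H\gets B_0$ has a ground instance $a\gets U_0$ with $U_0\subseteq S\subseteq post$. Lemma 7, with $a'=a$, shows that $C$ covers $a$. By Lemma 2, $N$ has a promising child $N'$ obtained with $C$.

It remains to show that any node $M$ executing the new cut is promising. Let the path $N=N_0,N_1,\ldots,N_m=M$ use the clauses $C_1=C,C_2,\ldots,C_m$ and the mgu's $\theta_1,\ldots,\theta_m$.

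*Grounding the path.* Put $\sigma_i=\theta_{i+1}\cdots\theta_m\delta$ for $0\le i\le m$, where $\delta$ maps all variables of the queries, clause variants and mgu's of the path to ground terms. Since $\sigma_{i-1}=\theta_i\sigma_i$, we have ground steps
$$N_0\sigma_0\to_{C_1}N_1\sigma_1\to_{C_2}\cdots\to_{C_m}N_m\sigma_m .$$
The first step uses a ground instance $a'\gets U,!,V'$ of $C$, with $a'=A\sigma_0\in ground(A)$. The remaining steps erase $U$ and do not touch what follows it. Each atom of $U$ is an instance of the computed answer for the corresponding atom of $N_1$. So $U\subseteq post$ by c-s-correctness.

*Replaying the path.* By Lemma 7, $C$ has a ground instance $a\gets U,!,V$ with the same $U$ and with $V\subseteq S$. Apply it to our witness, and then erase $U$ by the same steps as above:
$$(a,R)\ \to_{C_1}\ (U,!,V,R)\ \to_{C_2}\cdots\to_{C_m}\ (!,V,R).$$
A node has at most one child for each clause. So $m$ applications of Lemma 2 lead from $N$ to $M$, and show that $(!,V,R)\subseteq S$ is a witness at $M$. ∎

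This completes the proof of Th. 5.

**Example 8** (adapted from the appendix of [5]). Take the program
$$p(Z)\gets q(Y),!,r(Y,Z).\qquad q(0).\quad q(1).\qquad r(0,2).\quad r(1,2).$$
Let $S=\{p(2),q(1),r(0,2),r(1,2)\}$ and $post=S\cup\{q(0)\}$, and let $pre$ contain all atoms other than $!$. For $Q=p(Z)$ and $G=p(2)$, the node $q(Y),!,r(Y,Z)$ is good. Lemma 6 proposes its child $!,r(1,Z)$, which is pruned. The node $!,r(0,Z)$ that prunes it is also good, although it was reached through the unspecified atom $q(0)$. The walk continues from there and succeeds.

## 4 Discussion

**Nested cuts.** Many other cuts may be introduced and executed between the origin of a cut and its execution. They need no separate treatment. Lemma 6 applies to every node of $T_0$ that executes the cut, so it does not matter which of these nodes survive pruning. The existence of such a node is needed only when the cut has pruned something, and then $(*)$ provides it.

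**Cuts in other clauses.** The restriction to last clauses was used once, to exclude that $N$ is the origin of the cut executed by $M$. Following the idea of [7], one can exclude this by a condition on the earlier clauses.

**Corollary 9.** *The restriction to last clauses can be dropped from Th. 5 if, for each $a\in S$, the clause $C$ adjustably covering $a$ can be chosen with the following property. For each clause $H'\gets B_0',!,B_1'$ preceding $C$, with $B_0'$ cut-free, and each $A\in pre$ with $a\in ground(A)$, the clause $H'\gets B_0'$ has no ground instance $a'\gets U$ with $a'\in ground(A)$ and $U\subseteq post$.*

*Proof.* The proof of Lemma 6 does not depend on the positions of clauses. Use the chosen clause $C$ in it. Suppose that, in the proof of Th. 5, $N$ is the origin of the cut executed by $M$. This cut comes from a clause preceding $C$, and the first cut of that clause is executed on the path from $N$ to $M$. Ground the path up to that point as in Lemma 6. This gives a forbidden instance $a'\gets U$, where $A$ is the first atom of $N$. The rest of the proof is unchanged. ∎

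In this corollary a covering clause still has at most one cut and the query is atomic. We do not claim to recover the theorem of [7] in full.

**Conclusion.** Drabent's theorem follows from one-step lifting, a replay of ground steps, and the choice of the last good node. The semantics of the cut enters the proof only through property $(*)$.
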